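\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\hx}{\widehat{x}}

\begin{document}
\begin{frontmatter}
\title{\bf Primal Averages in Dual Decomposition Can Diverge, and Gaussian Noise Makes Them Converge on Definable Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dual decomposition recovers primal decisions by averaging the agents' responses to prices. These averages are known to approach the solution set. This paper determines whether they converge to a solution. They need not: on a linear program with three variables, the classical averages oscillate from every initial multiplier. Moreover, no method that learns the costs only through responses to prices converges on all $C^\infty$ convex problems, even with randomization and unlimited memory. Convergence is restored for all problems definable in an o-minimal structure, including semialgebraic ones, by adding Gaussian noise of variance $\ln t$ to each constraint residual. Over time-varying directed graphs, the averages then converge almost surely to an explicit solution that does not depend on the network, and the objective error and constraint violation are $O(\ln t/\sqrt t)$. In economic dispatch, the limit shares the load pro rata among tied generators.
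\end{abstract}
\end{frontmatter}

\section{Introduction}

Many allocation tasks in power systems, communication networks and multi-vehicle control have a common form. Each agent has a private cost and a private feasible set, and a few linear constraints tie the decisions together. Such problems often have many solutions, for example when several generators bid the same price. An algorithm is then expected to settle on one of them.

Existing methods obtain primal decisions in roughly three ways. The first assumes strong convexity, so that the solution is unique; see \cite{KimAhn} for a recent example. The second adds a proximal term to the local problems \cite{Tracking}, which requires modifying the local solvers. The third, dual decomposition, only asks each agent for its best response to a price, and averages the responses over time.

Averaging goes back to Shor \cite{Shor} and was developed in \cite{Sherali,LPS,AW,NedOz,GPS}. Distributed versions appear in \cite{Simonetto,Falsone}, and recent recovery schemes in \cite{MARA,Dubois}. The guarantees in this literature concern the objective value, the constraint violation, or the distance to the solution \emph{set}. Gu, Wu, Li and Guo \cite{Gu} combined dual decomposition with the push-sum method of \cite{NO} to treat time-varying directed graphs. Their Theorem 1(iii) makes the stronger assertion that the averages converge to a solution, but its proof shows only that all cluster points are optimal. To our knowledge, it has been unknown whether the assertion holds, even for centralized linear programming, and whether another price-based method could achieve it.

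Questions of this type have been answered for other algorithms. Frank--Wolfe iterates can fail to converge \cite{BCP}, as can several other methods on specially constructed smooth convex functions \cite{BP}. Central paths can oscillate for smooth data \cite{GGK}, but converge under analyticity or definability assumptions \cite{GP}. Those results concern one method at a time, and their counterexamples are not linear programs.

This paper makes three contributions.

i) Failure of the classical averages. We give a linear program with three variables and two coupling constraints on which the averages diverge for every initial multiplier, every stepsize $ct^{-\alpha}$ with $0<\alpha\le1$, and all weights $t^\gamma$ with $\gamma>-1$. A variant covers $\gamma=-1$. Hence the assertion in \cite{Gu} is false.

ii) Impossibility for all price-based methods. If such a method solves smooth strongly convex problems, then on some $C^\infty$ convex problem its output accumulates at every point of a nontrivial solution set. The agents' resource usages, in contrast, can always be made to converge.

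iii) Convergence by noise. Adding one noise term to the algorithm of \cite{Gu} gives almost sure convergence on all definable problems. The messages and the local problems are unchanged. The limit is the mean response over the $\delta$-optimal prices as $\delta\to0$.

Noise injection is the idea of simulated annealing \cite{GM}. Zero-temperature limits of Gibbs measures are studied in \cite{Hwang}, and Langevin sampling over directed graphs in \cite{KK}. Here the dual is concave, and the noise serves to select a primal solution. Our entropy estimate adapts the method of Durmus, Majewski and Miasojedow \cite{DMM}. The recursion behind i) is an asymmetric relative of the one in \cite{BMS}, and the diagonal argument behind ii) is in the style of Gold \cite{Gold}.

Section 2 sets up the problem. Section 3 gives the algorithm and the theorems, which are proved in Section 4. Section 5 works out examples, and Section 6 concludes.

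Notation: $\|\cdot\|$ is the Euclidean norm, $\B$ is the closed unit ball, and $\B(z,\varrho)$ is the closed ball with center $z$ and radius $\varrho$. We write $W_2$ for the quadratic Wasserstein distance and $\KL$ for relative entropy. In proofs, time indices are often subscripts, and the constant $C$ may change from line to line.

\section{Distributed optimization with coupling equality constraints}

\subsection{Problem statement and dual decomposition}

A network of $m$ agents is to solve
\begin{equation}\label{P}
\min_{x\in X}\ F(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad Ax-b:=\sum_{i=1}^m(A_ix_i-b_i)=0,
\end{equation}
where $X=\prod_iX_i$, $X_i\subset\R^{n_i}$, $A_i\in\R^{p\times n_i}$ and $b_i\in\R^p$. Let $F^*$ be the optimal value and $X^*$ the solution set. The Lagrangian and the dual function are
\[
L(x,\lambda)=F(x)+\ip{\lambda}{Ax-b},\qquad \phi(\lambda)=\min_{x\in X}L(x,\lambda).
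\]
The local solver of agent $i$ is a measurable \emph{response map}
\[
r_i(\lambda)\in\arg\min_{x_i\in X_i}\{f_i(x_i)+\ip{\lambda}{A_ix_i-b_i}\},
\]
and $r=(r_1,\dots,r_m)$.

A \emph{price-based method} knows all $X_i,A_i,b_i$, but not the costs. At step $t$ it chooses an agent $i$ and a price $\lambda$. It receives $r_i(\lambda)$, the value of $f_i$ there, and the gradient there if it exists. It then outputs a point $\hx[t]$. Its choices and outputs are arbitrary measurable functions of a random seed and the answers so far. The method is \emph{consistent} if $\hx[t]$ converges in probability to the solution whenever the costs are $C^\infty$ and strongly convex near the sets $X_i$. Every method that guarantees $\operatorname{dist}(\hx[t],X^*)\to0$ is consistent.

\subsection{Assumptions}

\begin{assumption}\label{A1}
Each $f_i:\R^{n_i}\to\R$ is convex, and each $X_i$ is nonempty, compact and convex.
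\end{assumption}

\begin{assumption}\label{A2}
The origin is an interior point of $AX-b$.
\end{assumption}

Assumption \ref{A2} is Slater's condition after redundant coupling constraints are removed. Put $G=\sum_i\max_{X_i}\|A_ix_i-b_i\|$ and
\[
U(\lambda)=F^*-\phi(\lambda),\qquad \Lambda_\delta=\{\lambda:U(\lambda)\le\delta\}.
\]
The function $U$ is convex and $G$-Lipschitz. If $\varrho_0\B\subset AX-b$ with $\varrho_0>0$, then
\begin{equation}\label{coer}
U(\lambda)\ge\varrho_0\|\lambda\|-C.
\end{equation}
By strong duality $\min U=0$. We fix a minimizer $\lambda^*$.

At time $t$ the agents communicate over a directed graph $\mathcal G[t]$ with all self-loops. Let $(D[t])_{ij}$ be the reciprocal of the out-degree of $j$ if $j$ sends to $i$, and zero otherwise. Then $D[t]$ is column-stochastic.

\begin{assumption}\label{A3}
Agents know their current out-degrees. For some integer $B$ and all $k\ge0$, the union of $\mathcal G[kB],\dots,\mathcal G[(k+1)B-1]$ is strongly connected.
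\end{assumption}

\begin{assumption}\label{A4}
The sets $X_i$, the restrictions $f_i|_{X_i}$ and the maps $r_i$ are definable in one o-minimal expansion of the real field.
\end{assumption}

Assumption \ref{A4} covers semialgebraic data, and so linear, quadratic and semidefinite programs over compact sets. It also covers costs that are analytic near a semialgebraic $X_i$, or are built from polynomials, $\exp$ and $\ln$ \cite{vdDM}. If the data are definable, so is the least-norm response.

\section{Algorithm and main results}

\subsection{Noisy dual sub-gradient push-sum algorithm}

Algorithm \ref{alg} uses stepsizes $\beta[t]$, noise levels $\tau[t]$, and independent standard Gaussian vectors $\xi_i[t]\in\R^p$.

\begin{algorithm}[!htb]
\caption{Noisy dual sub-gradient push-sum}\label{alg}
\begin{algorithmic}[1]
\State Choose any $\mu_i[0]\in\R^p$ and set $\nu_i[0]=1$.
\For{$t=1,2,\dots$ and every agent $i$}
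\State $u_i[t]=\sum_j(D[t-1])_{ij}\mu_j[t-1]$, \quad $\nu_i[t]=\sum_j(D[t-1])_{ij}\nu_j[t-1]$;
\State $\lambda_i[t]=u_i[t]/\nu_i[t]$;
\State $x_i[t]=r_i(\lambda_i[t])$;
\State $\mu_i[t]=u_i[t]+\beta[t]\big(A_ix_i[t]-b_i+\tau[t]\,\xi_i[t]\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The output is the average
\begin{equation}\label{avg}
\hx[t]=\frac{\sum_{l=1}^tl^\gamma x[l]}{\sum_{l=1}^tl^\gamma},\qquad\gamma\ge-1.
\end{equation}

\noindent{\bf Remark 1.} i) For $\tau\equiv0$ this is the algorithm of \cite{Gu}. If also $m=1$, it is the classical method
\begin{equation}\label{classical}
x[t]=r(\lambda[t]),\qquad\lambda[t+1]=\lambda[t]+\beta[t](Ax[t]-b).
\end{equation}

ii) For $\beta[t]=ct^{-\alpha}$, the choice $\gamma=-\alpha$ gives the stepsize weights of \cite{Shor,Falsone,Gu}. The choice $\gamma=0$ gives uniform weights, and $\gamma>0$ gives the weights of \cite{GPS}.

\subsection{Main results}

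The first theorem concerns the linear program
\begin{equation}\label{LP}
\min\ 0\quad\text{s.t.}\quad 3x^{(1)}=1,\quad q\,x^{(2)}=1,\quad x\in\operatorname{conv}\{(0,0,0),(1,0,0),(0,1,0),(1,1,1)\},
\end{equation}
where the two equations are dualized. For $q\in\{3,6\}$ it satisfies Assumptions \ref{A1} and \ref{A2}.

\begin{theorem}[Divergence]\label{T1}
Apply (\ref{classical}) to (\ref{LP}) with $\beta[t]=ct^{-\alpha}$, where $c>0$ and $0<\alpha\le1$, and with any solver that returns vertices.\\
(i) If $q=6$ and $\gamma>-1$, then $\hx[t]$ fails to converge for every initial multiplier.\\
(ii) If $q=3$ and $\gamma=-1$, then $\hx[t]$ fails to converge for some initial multipliers.
\end{theorem}

Tie-breaking is not the cause. A tie requires a coordinate of $\lambda[t]$ to vanish, so for almost every initial multiplier all the subproblems have unique minimizers. The next theorem shows that no change of stepsizes, weights or dual method works for all convex problems.

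\begin{theorem}[Impossibility]\label{T2}
Let $K\subset\R^d$ be a convex body. Take $m=p=1$, $x=(s,z)\in X=[-1,1]\times K$, and the constraint $s=0$. For every countable family of consistent price-based methods there is a convex cost $f$, of class $C^\infty$ near $X$, such that $X^*=\{0\}\times K$ and the following holds almost surely for each method in the family. Every queried subproblem has a unique minimizer, and every point of $X^*$ is a cluster point of $\hx[t]$.
\end{theorem}

The obstruction disappears for definable problems.

\begin{theorem}[Convergence]\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold, and run Algorithm \ref{alg} with $\beta[t]=c/\sqrt t$, $c>0$, and $\tau[t]=\sqrt{\ln t}$.\\
(i) For $\gamma>-1/2$, almost surely
\[
|F(\hx[t])-F^*|+\|A\hx[t]-b\|=O(\ln t/\sqrt t).
\]
For $\gamma=-1/2$ the bound is $O(\ln^2t/\sqrt t)$.\\
(ii) If Assumption \ref{A4} also holds, then the limit
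\begin{equation}\label{xo}
x^\circ=\lim_{\delta\downarrow0}\frac1{\vol\Lambda_\delta}\int_{\Lambda_\delta}r(\lambda)\,d\lambda
\end{equation}
exists and belongs to $X^*$, and $\hx[t]\to x^\circ$ almost surely for every $\gamma\ge-1$.
\end{theorem}

\noindent{\bf Remark 2.} i) The point $x^\circ$ does not depend on the graphs, the initial values, $c$, $\gamma$, or the way $b$ is split among the agents.

ii) The proof allows an adversary to choose $\mathcal G[t]$ after seeing the noise up to time $t$, provided Assumption \ref{A3} holds with a fixed $B$.

iii) By Theorem \ref{T2}, Assumption \ref{A4} cannot be replaced by $C^\infty$ smoothness, for this or any other price-based method.

Theorem \ref{T2} relies on a variable that does not enter the constraint. The last theorem shows that this is necessary. It implements Tikhonov regularization through private price markups.

\begin{theorem}[Resource usages]\label{T4}
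Let Assumptions \ref{A1}--\ref{A3} hold, $\beta[t]=c/\sqrt t$ and $\tau\equiv0$. Set $y_i[0]=0$ and replace Step 5 by
\[
x_i[t]=r_i\Big(\lambda_i[t]+\frac{\ln t}{\sqrt t}\,y_i[t-1]\Big),\qquad
y_i[t]=y_i[t-1]+\frac{A_ix_i[t]-b_i-y_i[t-1]}{\sqrt t}.
\]
Then the bounds of Theorem \ref{T3}(i) hold. For every $\gamma\ge-1$, the vector $(A_i\hx_i[t]-b_i)_i$ converges to the least-norm point of $Y^*=\{(A_ix_i-b_i)_i:x\in X^*\}$. In particular, $\hx[t]$ converges if every $A_i$ is injective.
\end{theorem}

\section{Proof of main results}

\subsection{Divergence on a linear program}

On (\ref{LP}), each multiplier coordinate behaves like a clock that occasionally loses one step.

\begin{lemma}\label{clock}
Let $q\in\{3,6\}$, $\beta_t=ct^{-\alpha}$ and $v_{t+1}=v_t+\beta_t(1-qy_t)$, where $y_t\in\{0,1\}$ equals $1$ if $v_t>0$ and $0$ if $v_t<0$. There is a sequence $N_1<N_2<\cdots$ with $N_{j+1}\equiv N_j+1\pmod q$ such that, with at most three exceptions in each interval $[N_j,N_{j+1})$,
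\[
y_t=1\iff t\equiv N_j\pmod q .
\]
If the sequence is finite, its last interval is unbounded. Moreover:\\
(a) For $q=6$, the sequence is infinite and $N_{j+1}/N_j\to(5/3)^{1/\alpha}$.\\
(b) For $q=3$, we have $N_{j+1}\ge N_j^2/C$. The sequence is infinite for all $v_1$ outside a countable set. For a suitable $v_1$, we have $y_t=1$ exactly when $t\equiv2\pmod3$.
\end{lemma}

\noindent{\bf Proof.} Put
\[
\Delta_n=\beta_n-\beta_{n+1},\qquad d_n=\sum_{j=1}^{q-1}(\beta_n-\beta_{n+j}),\qquad\kappa_n=\beta_{n-1}-\beta_{n+q-1}-d_n .
\]
Both $\Delta_n$ and $d_n$ decrease, $\Delta_n\sim\alpha\beta_n/n$, and $d_n\sim\binom q2\Delta_n$. Call $n$ a \emph{firing} if $y_n=1$. Since $\sum\beta_t=\infty$, both values of $y_t$ occur infinitely often. Start from a large firing $n$ with $y_{n-1}=0$. Then $v_n$ and $z_n:=-v_{n-1}=\beta_{n-1}-v_n$ lie in $[0,\beta_{n-1}]$. Up to and including the next firing,
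\begin{equation}\label{gap}
v_{n+j}=v_n-(q-j)\beta_n+O(\Delta_n),\qquad v_{n+q-1}=\kappa_n-z_n,\qquad v_{n+q}=v_n-d_n .
\end{equation}
So the gap to the next firing is $q-1$, $q$ or $q+1$. That firing is again preceded by a zero, and (\ref{gap}) applies from then on.

(a) Here $\kappa_n\sim-9\Delta_n<0$, so every gap is $6$ or $7$. A gap $6$ lowers $v$ by $d_n=(\frac52+o(1))(\beta_n-\beta_{n+6})$. This cannot go on forever, because $0\le v_n\le\beta_{n-1}$ at firings. A gap $7$ starts with $v_n\le d_n=o(\beta_n)$ and ends with $v_{n+7}\sim\beta_{n+7}$. Let the $N_j$ be the ends of the gaps $7$. Summing the decrements between two of them gives
\[
(\tfrac52+o(1))(\beta_{N_j}-\beta_{N_{j+1}})=(1+o(1))\beta_{N_j}.
\]
Hence $\beta_{N_{j+1}}/\beta_{N_j}\to3/5$.

(b) Here $\kappa_n=\Delta_{n-1}-\Delta_n$ is positive and $o(\Delta_n)$. By (\ref{gap}):
\begin{itemize}
\item A gap $3$ gives $z_{n+3}=z_n-\kappa_n$.
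\item A gap $4$ requires $z_n\ge\beta_{n-1}-d_n$, and gives $z_{n+4}=d_n-v_n\le d_n$.
\item A gap $2$ requires $z_n\le\kappa_n$, and gives $v_{n+2}\le\kappa_n<d_{n+2}$. It is therefore followed by a gap $4$, after which $z_{n+6}\sim3\Delta_n$.
\end{itemize}
Call a gap $4$ a \emph{slip} if it does not follow a gap $2$. A pair of gaps $(2,4)$ preserves the residue class. After such a pair, $z_{n+6}>\Delta_{n+5}=\sum_{t\ge n+6}\kappa_t$, so no second pair occurs before the next slip.

Suppose consecutive slips start at $n$ and $n'$. The three rules give $\beta_{n'-1}-d_{n'}\le z_{n'}\le d_n$. Thus $n'\ge n^{1+1/\alpha}/C\ge n^2/C$. If there are infinitely many slips, let the $N_j$ be their ends. Otherwise $y$ is eventually $3$-periodic, and a single late $N_1$ suffices. In that case $v_t\to0$ gives $v_1=-\sum_t\beta_t(1-3y_t)$, which allows only countably many values.

Finally, take $v_1=-\sum_{j\ge0}\kappa_{2+3j}$. Suppose $v_{n-1}=-\sum_{j\ge0}\kappa_{n+3j}$, a number in $(-\beta_{n-1},0)$. Then $v_n>0$, $v_{n+1}=v_{n-1}+\kappa_n-\beta_{n+1}<0$, and $v_{n+2}=v_{n-1}+\kappa_n$. The last claim follows by induction. \qed

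\medskip\noindent{\bf Proof of Theorem \ref{T1}.} For $k=1,2$, the sequences $v_t=-\lambda^{(k)}[t]$ and $y_t=x^{(k)}[t]$ satisfy Lemma \ref{clock}, with parameters $3$ and $q$ respectively. At every vertex, $x^{(3)}=x^{(1)}x^{(2)}$.

(i) By (a) and (b), there are arbitrarily late triples of consecutive intervals of the second coordinate that lie inside one interval of the first. Their residue classes modulo $3$ are distinct. Up to a bounded number of exceptions, $x^{(3)}=x^{(2)}$ on one of the three intervals and $x^{(3)}=0$ on the others. The weighted means of $x^{(3)}$ over these intervals are $1/6+o(1)$ and $o(1)$.

The share of each interval in the total weight up to its end tends to $1-(3/5)^{(1+\gamma)/\alpha}>0$. If $\hx[t]$ converged, all the interval means would therefore tend to its limit. This is a contradiction.

(ii) Start the second coordinate so that it fires exactly at $t\equiv2\pmod 3$, and the first so that its sequence $(N_j)$ is infinite. Every third $j$ has $N_j\equiv2\pmod3$. For these $j$, the bound $\ln N_{j+1}\ge(2-o(1))\ln N_j$ gives
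\[
\hx^{(3)}[N_{j+1}]\ge\frac{\ln N_{j+1}-\ln N_j}{3\ln N_{j+1}}-o(1)\ge\frac16-o(1),
\]
whereas
\[
\hx^{(3)}[N_{j+3}]\le\frac{\ln N_{j+1}}{3\ln N_{j+3}}+o(1)\le\frac1{12}+o(1).
\]
So $\hx[t]$ does not converge. \qed

\subsection{Impossibility for price-based methods}

\noindent{\bf Proof of Theorem \ref{T2}.} After scaling, $K\subset\B$.

\emph{Step 1: a family of costs.} Fix a smooth even function $\psi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac12]$, and vanishes on $[1,\infty)$. Let $\psi_k(s)=\psi(2^ks)$. For sequences $a=(a_k)_{k\ge0}$ in $K$ and $\theta=(\theta_k)_{k\ge1}$ in $[0,1]$, define
\[
a(s)=a_0+\sum_{k\ge1}(a_k-a_{k-1})\psi_k(s)\quad(s\ne0),\qquad
g_\theta(s)=2s^2+c_0s\sum_{k\ge1}2^{-k^2}\theta_k\psi_k(s).
\]
Each $a(s)$ is a convex combination of the $a_k$, and $\|a^{(j)}(s)\|\le C_j|s|^{-j}$. The function $g_\theta$ is $C^\infty$. We fix $c_0>0$ so small that $g_\theta''\ge3$ for all $\theta$. Consider
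\[
f(s,z)=g_\theta(s)+\|\Phi(s,z)\|^2,\qquad\Phi(s,z)=E(s)(z-a(s)),
\]
with one of two choices of $E$:
\begin{itemize}
\item the \emph{flat} choice $E(s)=\epsilon e^{-1/s^2}$, with $\Phi(0,z)=0$;
\item the \emph{constant} choice $E\equiv\epsilon$, used only when $(a_k)$ is eventually constant, so that $a(s)$ is smooth across $0$.
\end{itemize}
In both cases $f$ is $C^\infty$. On $[-2,2]\times2\B$ we have $\|\Phi\|\le3E$. There the second derivative of $\|\Phi\|^2$ in the direction $(\dot s,\dot z)$ is
\begin{align*}
&2\|\Phi_s\dot s+E\dot z\|^2+2\ip{\Phi}{\Phi_{ss}\dot s^2+2E'\dot s\dot z}\\
&\qquad\ge\tfrac12E^2\|\dot z\|^2-\big(2\|\Phi_s\|^2+2\|\Phi\|\|\Phi_{ss}\|+72E'^2\big)\dot s^2 .
\end{align*}
The bracket is $O(\epsilon^2)$. So for small $\epsilon$, the cost is convex on this set, and it extends to a finite convex function on $\R^{1+d}$. With the flat choice, $X^*=\{0\}\times K$. With the constant choice, $f$ is strongly convex near $X$, and the solution is $(0,\lim a_k)$.

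\emph{Step 2: what the answers reveal.} Let $s(\lambda)$ minimize $g_\theta(s)+\lambda s$ on $[-1,1]$. It vanishes only at $\lambda^*=-c_0\sum_k2^{-k^2}\theta_k$. For $\lambda\ne\lambda^*$ the unique response is $(s,a(s))$ with $s=s(\lambda)$. Its cost is $g_\theta(s)$, and its gradient is $(g_\theta'(s),0)$. This answer does not depend on $E$. If $|s(\lambda)|>2^{-n}$, it is also unchanged when the $a_k$ and $\theta_k$ with $k\ge n$ are altered.

Fix $a$ and a method. Let the $\theta_k$ be independent uniform variables, independent of the seed. Consider the event that $\lambda^*$ is first queried at step $t$ and all earlier answers have $|s|>2^{-n}$. On this event, the $t$th query equals the one made when the $\theta_k$ with $k\ge n$ are replaced by zero. That query is a function of the seed and $\theta_1,\dots,\theta_{n-1}$. Given these, $\lambda^*$ has no atoms, so the event is null. Taking the union over $t$ and $n$ shows that $\lambda^*$ is almost surely never queried.

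Consequently the law of the run depends on $a$ but not on $E$. Also, for fixed $a$ and $t$, the probability that one of the first $t$ answers has $|s|\le2^{-n}$ tends to zero as $n\to\infty$. Off this event, altering the $a_k$ with $k\ge n$ does not affect the first $t$ steps.

\emph{Step 3: diagonalization.} List pairs $(\mathcal M_j,z_j)$ so that each method is paired infinitely often with each point of a countable dense subset of $K$. We fix longer and longer prefixes of $a$. At stage $j$, continue the current prefix with the constant $z_j$. Apply consistency to the constant choice of $E$, and integrate over $\theta$. This gives a time $t_j>t_{j-1}$ at which $\mathcal M_j$ satisfies
\[
\mathbb P\big(\|\hx[t_j]-(0,z_j)\|>1/j\big)<2^{-j}.
\]
By Step 2 we can fix a longer prefix of this sequence so that the probability stays below $2^{1-j}$ for every continuation.

Take the resulting sequence $a$ with the flat choice of $E$. By the Borel--Cantelli lemma, the output of each method almost surely accumulates at all points of $\{0\}\times K$. By Fubini's theorem, almost every fixed $\theta$ gives a cost with the stated properties. \qed

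\subsection{Convergence of the noisy algorithm}

In this subsection the constants in $O(\cdot)$ may depend on the sample path, but not on time. Let $\E_n$ denote conditional expectation given the noise up to time $n$. Put
\[
\bmu_t=\frac1m\sum_i\mu_i[t],\quad g_t=Ax[t]-b,\quad h_t=\frac{\beta_t}m,\quad\sigma_t=\frac{\beta_t\ln t}2,\quad e_t=\max_i\|\lambda_i[t]-\bmu_{t-1}\|.
\]
The sequence $\sigma_t$ decreases for $t\ge8$. By column-stochasticity,
\begin{equation}\label{lang}
\bmu_t=\bmu_{t-1}+h_tg_t+\zeta_t,\qquad\zeta_t\sim\mathcal N(0,2h_t\sigma_tI).
\end{equation}
Here $x[t]$ is determined by the noise up to time $t-1$, and $\zeta_t$ is independent of that noise. Since $x_i[t]$ is optimal at a price within $e_t$ of $\bmu_{t-1}$, we have $L(x[t],\bmu_{t-1})\le\phi(\bmu_{t-1})+2Ge_t$. Hence, for every $\lambda$,
\begin{equation}\label{sub}
\ip{g_t}{\bmu_{t-1}-\lambda}\le\phi(\bmu_{t-1})-L(x[t],\lambda)+2Ge_t\le U(\lambda)-U(\bmu_{t-1})+2Ge_t .
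\end{equation}

The perturbed push-sum estimate \cite[Lemma 1(a)]{NO}, applied to each coordinate, gives deterministic constants $C$ and $\eta\in(0,1)$ such that on every path
\begin{equation}\label{ps}
e_{t+1}\le C\Big(\eta^t+\sum_{l=1}^t\eta^{t-l}\sum_i\|\mu_i[l]-u_i[l]\|\Big).
\end{equation}
Almost surely $\|\xi_i[l]\|=O(\sqrt{\ln l})$. With $N=N(n)=\lceil n/\sqrt{\ln n}\,\rceil$, we get
\begin{equation}\label{cons}
e_t=O\Big(\frac{\ln t}{\sqrt t}\Big),\qquad\frac1N\sum_{t=n+1}^{n+N+1}\E_ne_t=O\Big(\sqrt{\frac{\ln n}n}\Big).
\end{equation}
For the second bound, the terms of (\ref{ps}) with $l\le n$ contribute $O(\ln n/\sqrt n)$ to the whole sum. Each later perturbation has conditional mean norm $O(\sqrt{\ln n/n})$.

\begin{lemma}\label{bdd}
Almost surely $\sup_t\|\bmu_t\|<\infty$.
\end{lemma}

\noindent{\bf Proof.} Let $V(\lambda)=(1+\|\lambda-\lambda^*\|^2)^{1/2}$, so that $\|\nabla V\|\le1$ and $\nabla^2V\preceq I$. By (\ref{coer}) there are $\kappa,R>0$ such that $U\ge2\kappa V$ wherever $V\ge R$. Put $M_t=\ip{\nabla V(\bmu_{t-1})}{\zeta_t}$. Almost surely $e_t\to0$ and $\|\bmu_t-\bmu_{t-1}\|^2=o(h_t)$. By Taylor's formula and (\ref{sub}), for all large $t$,
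\[
V(\bmu_{t-1})\ge R\quad\Longrightarrow\quad V(\bmu_t)\le V(\bmu_{t-1})+M_t-\kappa h_t .
\]
Given the past, $M_t$ is a centered Gaussian with variance at most $2h_t\sigma_t$. So for $n\ge8$, the process $\exp\big(\frac\kappa{\sigma_n}\sum_{l=n+1}^t(M_l-\kappa h_l)\big)$ is a supermartingale. The probability that the sum ever exceeds $1$ is at most $e^{-\kappa/\sigma_n}$, which is summable in $n$. Thus, after a finite time, $V$ rises by at most $1$ during any stay in $\{V\ge R\}$. Since the increments of $\bmu_t$ tend to zero, $V(\bmu_t)$ is bounded. \qed

\medskip\noindent{\bf Proof of Theorem \ref{T3}(i).} Let $z_t=\bmu_t-\lambda^*$. By (\ref{lang}), $g_l=(z_l-z_{l-1}-\zeta_l)/h_l$. Also $0\le L(x[l],\lambda^*)-F^*\le2Ge_l-\ip{g_l}{z_{l-1}}$ by (\ref{sub}), and
\begin{equation}\label{tele}
-\ip{g_l}{z_{l-1}}=\frac{\|z_{l-1}\|^2-\|z_l\|^2}{2h_l}+\frac{\ip{z_{l-1}}{\zeta_l}}{h_l}+\frac{\|h_lg_l+\zeta_l\|^2}{2h_l}.
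\end{equation}
We sum over $l\le t$. The difference terms contribute $O(\sqrt t)$, by Lemma \ref{bdd} and summation by parts. The last term of (\ref{tele}) contributes $O(\sqrt t\ln t)$ by the strong law of large numbers. So does $\sum e_l$, by (\ref{cons}).

The sums of $\zeta_l/h_l$ and of $\ip{z_{l-1}}{\zeta_l}/h_l$, stopped when $\|z_l\|$ first exceeds a given integer, are sub-Gaussian with variance proxy $O(t\ln t)$. By Borel--Cantelli and Lemma \ref{bdd}, the unstopped sums are almost surely $O(\sqrt t\ln t)$. Therefore
\[
\Big\|\sum_{l\le t}g_l\Big\|+\sum_{l\le t}\big(L(x[l],\lambda^*)-F^*\big)=O(\sqrt t\ln t).
\]
Summation by parts with the weights $l^\gamma$, and convexity of $L(\cdot,\lambda^*)$, give the stated bounds for $\|A\hx[t]-b\|$ and for $L(\hx[t],\lambda^*)-F^*\ge0$. They imply the bound on $|F(\hx[t])-F^*|$. \qed

\medskip
Recursion (\ref{lang}) is an inexact Langevin step for the probability measure $\pi_\sigma\propto e^{-U/\sigma}d\lambda$ with $\sigma=\sigma_t$. We have $e^{-U/\sigma}=\int_0^\infty\mathbf 1_{\Lambda_{\sigma a}}e^{-a}da$. So $\pi_\sigma$ is a mixture over $a>0$ of the uniform laws on $\Lambda_{\sigma a}$. By convexity, $\vol\Lambda_{\sigma a}\le\max(1,a)^p\vol\Lambda_\sigma$, and the normalizing constant is at least $e^{-1}\vol\Lambda_\sigma$. Hence, for every $\sigma$, the mixing density is at most the integrable function
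\begin{equation}\label{mix}
Q(a)=e^{1-a}\max(1,a)^p .
\end{equation}
It follows that $\int U\,d\pi_\sigma\le C\sigma$. By (\ref{coer}), the second moments of $\pi_\sigma$ stay bounded as $\sigma\to0$. For $\sigma'\le\sigma$, adding the reverse divergence gives
\begin{equation}\label{temp}
\KL(\pi_\sigma|\pi_{\sigma'})\le\Big(\frac1{\sigma'}-\frac1\sigma\Big)\int U\,d(\pi_\sigma-\pi_{\sigma'})\le C\Big(\frac\sigma{\sigma'}-1\Big).
\end{equation}

\begin{lemma}\label{ent}
Let $\rho_t$ be the conditional law of $\bmu_t$ given the noise up to time $n$. Almost surely, as $n\to\infty$,
\[
\frac1N\sum_{t=n+1}^{n+N}\KL(\rho_t|\pi_{\sigma_t})=O\big(1/\sqrt{\ln n}\big).
\]
\end{lemma}

\noindent{\bf Proof.} Write $H(\rho)=\int\rho\ln\rho$. We use the following inequality \cite[Lemma 5]{DMM}. If $\rho',\pi$ have finite second moments, $H(\pi)<\infty$, $v>0$ and $\rho=\rho'*\mathcal N(0,2vI)$, then
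\begin{equation}\label{evi}
2v\big(H(\rho)-H(\pi)\big)\le W_2^2(\rho',\pi)-W_2^2(\rho,\pi).
\end{equation}
Take $\pi=\pi_{\sigma_n}$, and let $\rho_t'$ be the conditional law of $\bmu_{t-1}+h_tg_t$. Couple $\bmu_{t-1}$ optimally with a random vector of law $\pi$, and insert this vector for $\lambda$ in (\ref{sub}). This gives
\[
W_2^2(\rho_t',\pi)\le W_2^2(\rho_{t-1},\pi)+2h_t\Big(\int U\,d(\pi-\rho_{t-1})+2G\,\E_ne_t\Big)+h_t^2G^2 .
\]
Since $U$ is Lipschitz, replacing $\rho_{t-1}$ by $\rho_t$ changes the integral by $O(\sqrt{\ln n/n})$. Now add (\ref{evi}) with $v=h_t\sigma_t$. The quantity $\int U\,d\rho+\sigma H(\rho)-\sigma\KL(\rho|\pi_\sigma)$ does not depend on $\rho$, so
\begin{align*}
2h_t\sigma_t\KL(\rho_t|\pi_{\sigma_t})\le{}&W_2^2(\rho_{t-1},\pi)-W_2^2(\rho_t,\pi)+2h_t\sigma_t\KL(\pi|\pi_{\sigma_t})\\
&+Ch_t\big(\E_ne_t+\sqrt{\ln n/n}\big).
\end{align*}
Sum over $n<t\le n+N$, where $h_t\asymp n^{-1/2}$ and $Nh_t\sigma_t\asymp\sqrt{\ln n}$. The Wasserstein terms sum to at most $W_2^2(\rho_n,\pi)$, which is $O(1)$ by Lemma \ref{bdd}. By (\ref{temp}), $\KL(\pi|\pi_{\sigma_t})=O(1/\sqrt{\ln n})$, so these terms sum to $O(1)$. The remaining terms sum to $O(1)$ by (\ref{cons}). The claim follows because $\KL\ge0$. \qed

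\medskip
Definability is used only in the next lemma. Its second part is needed because the agents respond to slightly different prices and $r$ may be discontinuous. Put $\osc(\lambda,\varrho)=\operatorname{diam}r(\B(\lambda,\varrho))$.

\begin{lemma}\label{tame}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, the limit (\ref{xo}) exists, and
\[
\lim_{\sigma\downarrow0}\int r\,d\pi_\sigma=x^\circ,\qquad\lim_{\theta\downarrow0}\,\limsup_{\sigma\downarrow0}\int\osc(\lambda,\theta\sigma)\,d\pi_\sigma(\lambda)=0 .
\]
\end{lemma}

\noindent{\bf Proof.} We use four standard facts \cite{vdD}. A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. The boundary of a definable subset of $\R^k$ has dimension less than $k$. A nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.

The convex body $\Lambda_\delta$ contains $\B(\lambda^*,\delta/G)$. By John's theorem and definable selection, there is a definable family of invertible affine maps $T_\delta$ with
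\[
\B\subset T_\delta^{-1}\Lambda_\delta\subset p\B .
\]
In particular, $T_\delta^{-1}$ is $(pG/\delta)$-Lipschitz. The map $\Psi(\delta,w)=r(T_\delta w)$ is bounded and definable.

We claim that for almost every $w$, the value $\Psi(\delta,w')$ has a limit as $(\delta,w')\to(0^+,w)$. Fix a component $\Psi_j$ and a rational number $a$. Let $S=\{(\delta,w):\delta>0,\ \Psi_j(\delta,w)>a\}$ and $Z=\partial S\cap\{\delta>0\}$. Then $\dim Z\le p$. So $\{w:(0,w)\in\overline Z\}$ has dimension at most $p-1$ and is null. For any other $w$, a small open half-ball at $(0,w)$ misses $Z$. Being connected, it lies inside $S$ or outside $S$. Thus $a$ is not strictly between the lower and upper limits of $\Psi_j$ at $(0^+,w)$. Taking all $j$ and $a$ proves the claim.

For each $w$, the indicator of $T_\delta w\in\Lambda_\delta$ is constant for small $\delta$. Substitute $\lambda=T_\delta w$ in (\ref{xo}); the Jacobians cancel. The numerator and denominator then converge by dominated convergence on $p\B$, and the denominator is at least $\vol\B$. So $x^\circ$ exists.

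Let $\omega(\theta)$ be the upper limit, as $\delta\downarrow0$, of the mean of $\osc(\cdot,\theta\delta)$ over $\Lambda_\delta$. The same substitution and Fatou's lemma give
\[
\omega(\theta)\le\frac1{\vol\B}\int_{p\B}\limsup_{\delta\downarrow0}\operatorname{diam}\Psi\big(\delta,\B(w,pG\theta)\big)\,dw .
\]
By the claim, $\omega(\theta)\to0$ as $\theta\downarrow0$.

Finally, use the mixture representation and the bound (\ref{mix}). Dominated convergence gives $\int r\,d\pi_\sigma\to x^\circ$. The upper limit in the lemma is at most $\int_0^\infty Q(a)\,\omega(\theta/a)\,da$, which tends to zero with $\theta$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{T3}(ii).} Fix $\theta>0$. Since $X$ is bounded,
\[
\|x[t+1]-r(\bmu_t)\|\le\sqrt m\,\osc(\bmu_t,\theta\sigma_t)+C\,\mathbf 1\{e_{t+1}>\theta\sigma_t\}.
\]
For $n<t\le n+N$, the inequalities of Pinsker and Markov give
\begin{align*}
\|\E_nx[t+1]-x^\circ\|\le{}&\Big\|\int r\,d\pi_{\sigma_t}-x^\circ\Big\|+\sqrt m\int\osc(\lambda,\theta\sigma_t)\,d\pi_{\sigma_t}\\
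&+C\sqrt{\KL(\rho_t|\pi_{\sigma_t})}+\frac{C\,\E_ne_{t+1}}{\theta\sigma_t}.
\end{align*}
Average over these $t$ and let $n\to\infty$. The last two terms vanish by Lemma \ref{ent} and (\ref{cons}). Then let $\theta\downarrow0$ and apply Lemma \ref{tame}. With $S_n=\sum_{t=n+1}^{n+N(n)}(x[t+1]-x^\circ)$, we obtain
\begin{equation}\label{bias}
\|\E_nS_n\|=o(N(n))\qquad\text{almost surely.}
\end{equation}

Set $n_1=8$ and $n_{k+1}=n_k+N(n_k)$. Then $n_{k+1}/n_k\to1$ and $\ln n_k\asymp k^{2/3}$. The vectors $S_{n_j}-\E_{n_j}S_{n_j}$ are martingale differences bounded by $CN(n_j)$, with $C$ deterministic. Moreover,
\[
\sum_{j\le k}N(n_j)^2\le N(n_k)\,n_{k+1}\le Ck^{-1/3}n_{k+1}^2 .
\]
By Azuma's inequality, the sum of the first $k$ differences exceeds $\epsilon n_{k+1}$ in norm with probability at most $C\exp(-\epsilon^2k^{1/3}/C)$. This is summable in $k$ for each $\epsilon>0$. Together with (\ref{bias}), it gives $\sum_{l\le t}(x[l]-x^\circ)=o(t)$ almost surely.

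Summation by parts now yields $\hx[t]\to x^\circ$ for all $\gamma\ge-1$. Part (i) shows that $x^\circ\in X^*$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{T4}.} Put $\varepsilon_t=\ln t/\sqrt t$, $w_t=(A_ix_i[t]-b_i)_i$ and $y_t=(y_i[t])_i$. The sequence $y_t$ is bounded, and (\ref{ps}) now gives $e_t=O(t^{-1/2})$. So the prices actually used are within $O(\ln t/\sqrt t)$ of $\bmu_{t-1}$. The proofs of Lemma \ref{bdd} and Theorem \ref{T3}(i) therefore apply, with $\zeta_t=0$.

Let $y^*$ be the least-norm point of $Y^*$, attained at $x^*\in X^*$. Compare $x_i[t]$ with $x_i^*$ in each local problem, sum over $i$, and use $L(x[t],\lambda^*)\ge F^*$. This gives
\[
\varepsilon_t\ip{y_{t-1}}{w_t-y^*}\le2Ge_t-\ip{g_t}{\bmu_{t-1}-\lambda^*}.
\]
By (\ref{tele}), the right side has partial sums $O(\sqrt t)$. On the left,
\[
\ip{y_{t-1}}{w_t-y^*}=\|y_{t-1}-y^*\|^2+\ip{y_{t-1}-y^*}{w_t-y_{t-1}}+\ip{y^*}{w_t-y^*}.
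\]
The middle term equals $\frac{\sqrt t}2(\|y_t-y^*\|^2-\|y_{t-1}-y^*\|^2)+O(t^{-1/2})$, so its partial sums are $O(\sqrt t)$. The partial sums of the last term are at least $-o(t)$. Indeed, the uniform averages of $w_t$ approach the convex set $Y^*$, on which $\ip{y^*}{\cdot-y^*}\ge0$.

Since $\varepsilon_t$ eventually decreases, summation by parts gives $\sum_{l\le t}\varepsilon_l\|y_{l-1}-y^*\|^2=o(\sqrt t\ln t)$. Hence $\sum_{l\le t}\|y_{l-1}-y^*\|^2=o(t)$. Also $\sum_{l\le t}(w_l-y_{l-1})=\sum_{l\le t}\sqrt l\,(y_l-y_{l-1})=O(\sqrt t)$. Therefore $\sum_{l\le t}(w_l-y^*)=o(t)$, and the claim follows for all $\gamma\ge-1$. \qed

\section{Examples}

The examples below are solved analytically; no simulations are reported.

\emph{Economic dispatch without noise.} Over a time-varying network, one coupling constraint is enough for divergence. Let generators 1 and 2 have outputs in $[0,2]$ and local demands $1$. They have the same linear cost, which we take to be zero by shifting the price. Agent 3 produces nothing and has demand $1/2$. Every 30th graph is complete. In between, agent 3 is linked in both directions to one generator, and the other generator is isolated. The roles may change only at a complete graph. Take $\tau\equiv0$, $\beta_t=ct^{-\alpha}$ with $0<\alpha\le1$, and $\gamma=-\alpha$.

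All the matrices are doubly stochastic. When the price of the pair or of the isolated generator is nonzero, it takes a step of length between $\beta_t/4$ and $\beta_t$ in the direction of zero. So $V_t=\max_i|\lambda_i[t]|$ satisfies $V_{t+1}\le\max\{V_t-\beta_t/4,\beta_t\}$, and eventually $V_{t+1}\le\beta_t$.

Telescoping the isolated generator's update shows that its residuals over one period sum to at most $3+o(1)$ in absolute value. If it stays isolated, its average output has upper limit at most $1.1$. The total average output tends to $2.5$, so the other generator's has lower limit at least $1.4$. Exchanging the roles after longer and longer stretches makes both averages oscillate forever.

\emph{Economic dispatch with noise.} Let the generators have definable convex costs and output ranges $[p_i^{\min},p_i^{\max}]$. Consider those with linear costs of one common slope. They all respond with $p_i^{\max}$ on one side of a common price, and with $p_i^{\min}$ on the other. By (\ref{xo}), they satisfy
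\[
x_i^\circ=p_i^{\min}+\vartheta\,(p_i^{\max}-p_i^{\min})
\]
with a common $\vartheta\in[0,1]$. Algorithm \ref{alg} thus shares the load pro rata, although no generator knows that it is tied. In the preceding example, both averages converge to $5/4$ under every switching pattern.

\emph{Linear programs.} Suppose (\ref{P}) is a linear program with a unique multiplier $\lambda^*$. Let $X_0$ be the face of $X$ that minimizes $L(\cdot,\lambda^*)$, and let $P=b-AX_0$. Near the origin, $U(\lambda^*+\cdot)$ is the support function of $P$. So $\Lambda_\delta=\lambda^*+\delta P^\circ$ for small $\delta$, where $P^\circ$ is the polar of $P$. If each vertex $v$ of $P$ has a unique preimage $x_v\in X_0$, then
\[
x^\circ=\sum_v\frac{\vol\operatorname{conv}\big(\{0\}\cup\{w\in P^\circ:\ip wv=1\}\big)}{\vol P^\circ}\;x_v .
\]
These weights are the Wachspress coordinates of the origin in $P$ \cite{Ju}. For (\ref{LP}) with $q=6$, the measure $\pi_\sigma$ is a product, and $x^\circ=(1/3,1/6,1/18)$.

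\section{Conclusions}

The primal averages of dual decomposition need not converge, even on a small linear program. For general convex costs no price-based method can guarantee convergence of the decisions, although the resource usages can always be made to converge. For definable problems, slowly growing Gaussian noise gives convergence over time-varying directed graphs to a solution that does not depend on the network. Our bounds on the objective and the violation inherit the network constants of push-sum. A rate for $\|\hx[t]-x^\circ\|$ remains open.

\end{document}
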